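# Trading Neighbors for Bags: A Tauberian Threshold for Under-bagging Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

The under-bagging $k$-nearest neighbor ($k$-NN) classifier of Hang, Cai, Yang and Lin attains the same Hölder rate whether it uses one bag with many neighbors or many bags with few. We ask whether these choices are statistically equivalent, and show that they are not. Assuming a margin condition and that the bias of a *single* nearest neighbor decays polynomially, we determine the worst-case regret in the arithmetic mean (AM) of recalls, up to logarithmic factors, as a function of $k$, the bag size and the number of bags. With $N$ minority examples, the usual polynomial exponent is attained if and only if $k=o(\log N)$. For $k\sim\kappa\log N$ we find the exact exponent. With a single bag, the best rate is only logarithmic. A separation also occurs for a Lipschitz posterior on the uniform cube: on one fixed distribution, under-bagging $1$-NN has regret nearly $N^{-1}$, while optimally tuned under-sampling $k$-NN has regret at least nearly $N^{-2/(2+d)}$. The main tool is a Tauberian theorem that interpolates between Abel and Cesàro means.

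## 1 Introduction

A standard response to class imbalance is to discard examples from the large classes. Under-bagging repeats this $B$ times and averages the results. Hang, Cai, Yang and Lin [13] analyzed the method with $k$-NN as the base learner and bags of expected size $s$. For a Hölder posterior on the cube, their prescription essentially fixes $k/s$ and $kB$ and leaves $k$ free. They obtain the minimax rate, up to logarithms, for one bag, for $k$ of order $\log N$, and, in large enough dimension, for $k=1$. The benefit they find in a small $k$ is computational.

Other work points to the same conclusion. The bagged $1$-NN rule is a weighted neighbor rule with geometric weights [12], and it attains the Lipschitz rate of $k$-NN [4]. Under twice differentiability and a nondegenerate bias term, the optimal regrets of the two rules differ by a constant depending only on the dimension [19]. Chaudhuri and Dasgupta [7] proved rates for $k$-NN in metric spaces under a smoothness condition expressed through the mass of balls, and a multi-class theory is given in [11]. Ensembles over split samples recover the rates of $k$-NN [17, 18]. For imbalanced data, under-sampling alone is minimax optimal over Lipschitz classes [6]; see also [1] for balanced $k$-NN and [16] for limit theorems for under-sampled ensembles.

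We ask: *does trading neighbors for bags change the set of distributions that can be learned at a given rate, and if so, at which $k$?* The answer comes from summability theory. The $k$-NN vote is a Cesàro mean of the labels ordered by distance, and the bagged $1$-NN vote is an Abel mean. The family in [13] connects the two. We obtain three results.

*(i)* Under-bagging $1$-NN attains the usual polynomial rate when only the bias of one neighbor is controlled. This assumption is strictly weaker than the smoothness conditions of [7, 13]. The bound has no logarithmic factor and does not depend on the sizes of the larger classes.

*(ii)* Under this assumption we prove upper and lower bounds for the whole family, matching up to logarithms. They locate the transition at $k\asymp\log N$, the smallest order allowed by [13, Theorem 3]. In particular, bagging can turn a logarithmic rate into a polynomial one.

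*(iii)* Within the assumptions of [13], we give a distribution on which under-bagging $1$-NN avoids the curse of dimensionality and under-sampling $k$-NN does not, however $k$ is tuned.

To our knowledge, no separation in rate between bagged $1$-NN and optimally tuned $k$-NN was known, even for balanced classes.

Sections 2 and 3 fix the setting and the algorithm. Section 4 states the theorems, Section 5 presents the error analysis behind them, and Section 6 contains the proofs.

## 2 Preliminaries

### 2.1 Notations

The feature space is a separable metric space, and $B(x,r)$ is a closed ball. We write $a\lesssim b$ for $a\le Cb$. Constants $c,C>0$ may depend on the number of classes and on the fixed parameters of a statement. They never depend on the class sizes or on $k,s,B$. Logarithms are natural.

Let $V_k$ be the mean of $k$ independent standard exponential variables. It has variance $1/k$, and each of its moments is bounded uniformly in $k$. By the central limit theorem,
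$$c_*:=\inf_{k\ge1}\mathrm P(1/2<V_k<1)>0 .$$
For $k>0$ and $\omega\ge0$, define
$$\Lambda(k,\omega):=\int_0^\omega\arctan\frac yk\,dy=\omega\arctan\frac\omega k-\frac k2\log\Big(1+\frac{\omega^2}{k^2}\Big)=\frac12\int_k^\infty\log\Big(1+\frac{\omega^2}{y^2}\Big)dy. \tag{1}$$
The equalities follow by differentiating in $\omega$. The function $\Lambda$ is homogeneous of degree one, is $\pi/2$-Lipschitz in $\omega$, and is at most $\omega^2/(2k)$. It extends continuously by $\Lambda(0,\omega)=\pi\omega/2$ and $\Lambda(\infty,\omega)=0$.

### 2.2 Imbalanced Classification

The data consist of independent points, $n_m$ of them drawn from the class distribution $\mathrm P_m$, where
$$N:=n_1\le n_2\le\dots\le n_M .$$
This is the model of [13] conditioned on the class counts. Their $\rho n$ is our $MN$.

Under the *balanced distribution* $\mathrm P^w$, the label $Y$ is uniform and $X$ given $Y=m$ has law $\mathrm P_m$. Let $\mu$ be the law of $X$, and let $\eta_m(x)=\mathrm P^w(Y=m\mid X=x)$. The AM of the recalls of a classifier $f$ is $\int\eta_{f(x)}(x)\,d\mu(x)$. Its AM regret is therefore
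$$\mathfrak R(f)=\int\big(\max_m\eta_m(x)-\eta_{f(x)}(x)\big)\,d\mu(x).$$

## 3 Main Algorithm

We study Algorithm 1 of [13]. Call $(k,s,B)$ *admissible* if $k,B\in\mathbb N$ and $2k\le s\le MN$.

1. For $b=1,\dots,B$, form a bag by accepting each point of class $m$ independently with probability $a_m=s/(Mn_m)$.
2. Let $\widehat\eta^{\,b}_m(x)$ be $1/k$ times the number of class-$m$ points among the $k$ nearest neighbors of $x$ in bag $b$. If the bag has fewer than $k$ points, use all of them.
3. Put $\widehat\eta_m=B^{-1}\sum_b\widehat\eta^{\,b}_m$ and predict $\widehat f(x)\in\arg\max_m\widehat\eta_m(x)$.

Distance ties are broken by independent uniform marks attached to the data. The choice $B=1$, $s=MN$ gives under-sampling $k$-NN, which is ordinary $k$-NN when the class sizes are equal. Throughout,
$$t:=\frac ks,\qquad \sigma^2:=\frac1{kB}+\frac1{tN}.$$
Thus $t$ is the mass of a typical neighborhood, and $\sigma$ will be the noise level of the vote.

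## 4 Theoretical Results and Statements

Draw a sample from $\mathrm P^w$ whose size is Poisson with mean $s$. Let $q_{s,m}(x)$ be the probability that it is nonempty and that its point nearest to $x$ has label $m$.

**Assumption 1.** There are constants $\theta,\beta,L,c_\beta>0$ with the following properties.

*(i)* **[One-neighbor bias]** For $\mu$-almost every $x$, all $m$ and all $s>0$,
$$|q_{s,m}(x)-\eta_m(x)|\le Ls^{-\theta}.$$

*(ii)* **[Margin]** The gap $\Delta(x)$ between the two largest entries of $\eta(x)$ satisfies $\mu(\Delta\le\tau)\le c_\beta\tau^\beta$ for all $\tau>0$.

Condition (i) is the weakest bias condition in the family: if any $k$ has bias $O((k/s)^\theta)$ at all scales, then (i) holds (Proposition 3). It also follows from the condition of [7],
$$|\eta_m(x)-\eta_m(x')|\le L\,\mu\{y:\operatorname{dist}(x,y)<\operatorname{dist}(x,x')\}^\theta .$$
Hence it follows from the $\alpha$-Hölder assumptions of [13], with $\theta=\alpha/d$.

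The bias for general $k$ is governed by the frequency
$$\omega:=\frac{2\theta}{\pi}\log\frac sk .$$

### 4.1 Results on Convergence Rates in Metric Spaces

**Theorem 1.** Under Assumption 1, every admissible $(k,s,B)$ satisfies
$$\mathbb E\,\mathfrak R(\widehat f)\lesssim(b+\sigma)^{1+\beta},\qquad b:=\min\Big\{\frac1{1+\omega},\ (1+\omega)^{5+2\theta}e^{-\Lambda(k,\omega)}\Big\}.$$
For $k=1$ one may take $b=s^{-\theta}$. In particular, $k=1$, $s\asymp N^{1/(2\theta+1)}$ and $B\ge N/s$ give
$$\mathbb E\,\mathfrak R(\widehat f)\lesssim N^{-\theta(1+\beta)/(2\theta+1)}. \tag{2}$$

For $\theta=\alpha/d$ and $\alpha\beta\le d$, the exponent in (2) is the minimax exponent of the smaller Hölder class [2, 13].

For the lower bounds, let $\mathcal P$ be the set of two-class distributions on the Hilbert space $\ell^2$ that satisfy Assumption 1. We fix $c_\beta\ge1$ and take $L$ large enough in terms of $\theta$ and $\beta$.

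**Theorem 2.** There are $C,N_0$ and a single distribution $\mathrm P^*\in\mathcal P$ such that the following hold for all $n_2\ge N\ge N_0$ and all admissible $(k,s,B)$.

*(i)* Under $\mathrm P^*$,
$$\mathbb E\,\mathfrak R(\widehat f)\ge(\log N)^{-C}\big(e^{-\Lambda(k,\omega)}+\sigma\big)^{1+\beta}.$$

*(ii)* If $B=1$, then $\sup_{\mathcal P}\mathbb E\,\mathfrak R(\widehat f)\gtrsim(\log N)^{-(1+\beta)}$, and under $\mathrm P^*$ the expected regret is at least $(\log N)^{-C}$.

Taking $s=2N$, $B=1$ and $k=\lceil\sqrt N\rceil$ in Theorem 1 shows that the best worst-case rate of under-sampling $k$-NN is exactly $(\log N)^{-(1+\beta)}$. The passage from this rate to (2) is as follows.

**Corollary 1.** Suppose $k\le N$ and $k/\log N\to\kappa\in[0,\infty]$. Let $\gamma(\kappa)$ be the unique solution in $[0,1/2]$ of
$$\gamma=\Lambda\Big(\kappa,\frac{2\theta}{\pi}(1-2\gamma)\Big).$$
Then both $\inf_{s,B}\sup_{\mathcal P}\mathbb E\,\mathfrak R(\widehat f)$ and $\inf_{s,B}\mathbb E_{\mathrm P^*}\mathfrak R(\widehat f)$ equal
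$$N^{-(1+\beta)\gamma(\kappa)+o(1)} .$$
The function $\gamma$ decreases strictly from $\gamma(0)=\theta/(2\theta+1)$ to $\gamma(\infty)=0$.

The loss is already large at $\kappa=1$, the value given by the smallest bags in [13, Theorem 3]. For $\theta=1/2$, we have $\gamma(0)=0.25$ and $\gamma(1)\approx0.042$.

### 4.2 Results on Convergence Rates on the Cube

The distribution $\mathrm P^*$ is infinite-dimensional. The next theorem gives a polynomial separation in the classical setting.

**Theorem 3.** Let $d\ge2$ and $\varepsilon\in(0,1)$. There is a two-class distribution with $\mu$ uniform on the $d$-dimensional unit cube, Lipschitz $\eta$ and margin exponent $\beta=1$ such that, for all large $N$ and all $n_2\ge N$:

*(i)* the choice $k=1$, $s=N^\varepsilon$, $B=\lceil N/s\rceil$ gives $\mathbb E\,\mathfrak R(\widehat f)\lesssim N^{-1+\varepsilon}$;

*(ii)* every admissible choice with $B=1$, and every one with $k\ge N^\varepsilon$, gives $\mathbb E\,\mathfrak R(\widehat f)\gtrsim N^{-2/(2+d)-\varepsilon}$.

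With equal class priors, this distribution satisfies all the assumptions of [13] with $\alpha=\beta=1$.

### 4.3 Comments and Discussions

**Comparison with previous analyses.** Fix $t$ and take $B=\lceil N/s\rceil$. All members of the family then have the same noise level, store the same number of points and retrieve the same number of neighbors, up to constants. The separations come entirely from the bias. A large $k$ gives the neighborhood a sharp edge, which picks up oscillations of the posterior. The random radius of a single neighbor averages them out. The smoothness assumptions of [7, 13, 17] bound each ball average separately, so they cannot detect this cancellation.

**Relation to Tauberian theory.** Freud [10] proved that a power remainder for Abel means gives a logarithmic remainder for Cesàro means. Oscillating examples of Korevaar show that this is sharp; see [15, Chapter VII]. The bound $1/(1+\omega)$ is this classical phenomenon, and we prove it by the Karamata–Freud polynomial method. The means for intermediate $k$ are averages of Post–Widder operators [20]. What we add on the analytic side is the sharp exponent $\Lambda(k,\omega)$ when $k$ grows with the scale.

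**Scope.** Our bounds are in expectation. In the lower bounds, the parameters may depend on the distribution and the class sizes, but not on the observed points. The distributions are specially constructed, and we do not claim that $k=1$ is best for every distribution.

## 5 Error Analysis

Fix a query $x$, and order marked points by distance to $x$ and then by mark. The *coordinate* $U$ of a point is the probability that an independent marked point from $\mu$ precedes it. Under $\mathrm P^w$, $U$ is uniform on $[0,1]$. The vote at $x$ is almost surely a function of the coordinates, the labels and the acceptances. Define the *profile*
$$g_{x,m}(u):=\mathrm P^w(Y=m\mid U=u),\qquad 0\le u\le1,$$
and extend it by zero for $u>1$. In class $m$, the coordinate has density $Mg_{x,m}$.

For bounded $g$ on $(0,\infty)$, put $S_g(u)=\int_0^ug$ and
$$T_{k,s}g:=\frac sk\int_0^\infty g(u)\,\mathrm P\big(\mathrm{Poi}(su)<k\big)\,du=\frac1t\,\mathbb E\,S_g(tV_k). \tag{3}$$
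The kernel in (3) is a nonincreasing probability density bounded by $1/t$. The number $T_{k,s}g_{x,m}$ is the expected vote in a Poisson sample of mean size $s$. Thus $T_{1,s}g_{x,m}=q_{s,m}(x)$ is an Abel mean. As $k\to\infty$ with $t$ fixed, $T_{k,s}g$ tends to the Cesàro mean $S_g(t)/t$.

When $M=2$ we write $\psi=\eta_1-\eta_2$, $g_x=g_{x,1}-g_{x,2}$ and $\widehat Z=\widehat\eta_1(x)-\widehat\eta_2(x)$. A wrong prediction at $x$ costs $|\psi(x)|$.

### 5.1 Bounding the Sample and Bagging Error Terms

The next two propositions need no smoothness. The second is an ensemble counterpart of the pointwise lower bound for $k$-NN in [7].

**Proposition 1.** For all $x$, $m$ and $p\ge2$,
$$\|\widehat\eta_m(x)-\mathbb E\widehat\eta_m(x)\|_{L^p}\le C_p\sigma,\qquad |\mathbb E\widehat\eta_m(x)-T_{k,s}g_{x,m}|\le\frac{3M}{\sqrt N}\le3M\sqrt t\,\sigma .$$

**Proposition 2.** Let $M=2$. There are absolute constants $t_0,c_0>0$ such that, if $t\le t_0$, $|g_x|\le1/2$ on $[0,t]$ and $T_{k,s}g_x\le c_0\sigma$, then $\mathrm P(\widehat Z<0)\ge c_0$.

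### 5.2 Bounding the Approximation Error Term

Passing to one neighbor costs only a constant.

**Proposition 3 (Abelian bound).** Suppose that $|T_{k,s}g|\le L(k/s)^\theta$ for some $k$ and all $s>0$, or that $|S_g(u)|\le Lu^{1+\theta}$ for all $u>0$. Then $|T_{1,s}g|\le L\,\Gamma(2+\theta)s^{-\theta}$ for all $s>0$.

We apply this to $g=g_{x,m}-\eta_m(x)$. The condition of [7], with $L\ge1$, gives $|g(u)|\le Lu^\theta$ and so falls under the second hypothesis. The converse direction is much more expensive.

**Proposition 4 (Tauberian bound).** Let $g$ be real with $|g|\le1$, and suppose $|T_{1,s}g|\le Ls^{-\theta}$ for all $s>0$. Then $|T_{k,s}g|\lesssim b$ for all $k\le s$, with $b$ as in Theorem 1.

### 5.3 Sharpness of the Approximation Error Bound

**Proposition 5.** For $j\ge1$, let $\tau_j=2^{-j}$ and
$$\omega_j=\frac{2\theta}\pi\log\frac1{\tau_j}+(\theta+2)\log(j+1).$$
There are functions $G_j:(0,\infty)\to\mathbb C$ with $|G_j|\le1/4$ such that, uniformly in $j$,
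$$|T_{1,s}G_j|\lesssim s^{-\theta}\ \text{ for all }s>0,\qquad |T_{k,s}G_j|\gtrsim\omega_j^{-1}e^{-\Lambda(k,\omega_j)}\ \text{ if }t\le\tau_j<2t .$$

To turn these functions into a classification problem, we use query points whose neighbors lie almost entirely in another part of the space. This feature also drives the infinite-dimensional counterexamples in [5].

**Proposition 6.** Let $(w_i,\delta_i,F_i)_{i\in I}$ be a countable family with $w_i>0$, $\sum_iw_i\le1/8$, $\delta_i\in[0,1/4]$, and measurable $F_i:(0,\infty)\to[-1/4,1/4]$. There is a two-class distribution on $\ell^2$, with atoms $x_i$, such that:

*(a)* $\mu\{x_i\}=w_i$, $\psi(x_i)=\delta_i$, and $g_{x_i}(u)=\delta_i+F_i(u-w_i)\mathbf 1\{u>w_i\}$ for $u\le1/2$;

*(b)* at almost every other $x$, $|\psi(x)|=1$ and $g_x=\psi(x)$ on $[0,3/8]$;

*(c)* if $\delta_i+F_i\le0$ everywhere, then $S_{g_{x_i}}\le w_i\delta_i$ everywhere.

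## 6 Proofs

### 6.1 Proofs Related to Section 5.1

We use the Marcinkiewicz–Zygmund inequality in the following form. For $p\ge2$, the mean of $J$ independent copies of a centered variable $W$ has $L^p$ norm at most $C_pJ^{-1/2}\|W\|_{L^p}$.

**Proof of Proposition 1.**

*One bag.* Consider finitely many independent points with fixed labels and coordinates in $[0,1]\cup\{\infty\}$. Here $\infty$ means rejection, and the laws have no atoms in $[0,1]$. Let $K(u)$ count the points in $[0,u]$, and let $K_m(u)$ count those of class $m$. Choose $u_*$ with $\mathbb EK(u_*)=k$, or take $u_*=1$ if $\mathbb EK(1)<k$.

The number of class-$m$ points among the $k$ nearest accepted points differs from $K_m(u_*)$ by at most $|K(u_*)-\mathbb EK(u_*)|$. Both $K(u_*)$ and $K_m(u_*)$ are sums of independent indicators with mean at most $k$. By Bernstein's inequality, the centered vote therefore has $L^p$ norm at most $C_pk^{-1/2}$. This applies to a bag of the algorithm, and also to a sample with prescribed class sizes.

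*Bagging error.* Let $\widetilde\eta_m$ be the conditional expectation of $\widehat\eta^{\,1}_m(x)$ given the marked data. Applying the Marcinkiewicz–Zygmund inequality conditionally gives
$$\|\widehat\eta_m(x)-\widetilde\eta_m\|_{L^p}\le C_p(kB)^{-1/2}.$$

*Sample error.* The class sizes $\nu=(\nu_1,\dots,\nu_M)$ of a bag are independent of the data. Hence $\widetilde\eta_m=\sum_\nu\mathrm P(\nu)H_\nu$, where $H_\nu$ averages the vote over all subsets with class sizes $\nu$. For $\nu\ne0$, let $J=\min_{l:\nu_l>0}\lfloor n_l/\nu_l\rfloor$.

As in Hoeffding [14], $H_\nu$ is an average, over permutations within classes, of means of $J$ votes on disjoint subsets. These $J$ votes are i.i.d., so
$$\|H_\nu-\mathbb EH_\nu\|_{L^p}\le C_p(kJ)^{-1/2}.$$
Now $1/J\le2\sum_l\nu_l/n_l$, and the right side has mean $2\sum_la_l\le2s/N$. The inequalities of Minkowski and Jensen give $\|\widetilde\eta_m-\mathbb E\widetilde\eta_m\|_{L^p}\le C_p(tN)^{-1/2}$. This proves the first claim.

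*The mean.* Hold the acceptance probabilities fixed, and let $\Phi(r_1,\dots,r_M)$ be the expected vote when the data have class sizes $r_l$. Adding a point of class $l$ changes the vote by at most $1/k$, and only if the point is among the $k$ nearest accepted ones. By exchangeability this has probability at most $k/(r_l+1)$. So $\Phi$ changes by at most $1/(r_l+1)$.

Let $R_l\sim\mathrm{Poi}(n_l)$ be independent. Since $\mathbb E(R_l+1)^{-2}\le2/n_l^2$, the Cauchy–Schwarz inequality gives
$$|\mathbb E\Phi(R)-\Phi(n_1,\dots,n_M)|\le\sum_l\mathbb E\frac{|R_l-n_l|}{\min(R_l,n_l)+1}\le\sum_l\frac{1+\sqrt2}{\sqrt{n_l}} .$$
With class sizes $R_l$, the accepted points form a Poisson process of intensity $s\mathrm P^w$. Hence $\mathbb E\Phi(R)=T_{k,s}g_{x,m}$. ∎

**Proof of Proposition 2.** We first show that $\operatorname{Var}\widehat Z\gtrsim\sigma^2$. Let $Z^1$ be the signed vote of the first bag.

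The number of its class-$m$ points in $[0,t]$ is $\mathrm{Bin}(n_m,p_m)$, with $p_m\le2t$. The total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Poi}(np)$ is at most $p$ [3]. So the bag restricted to $[0,t]$, with or without the first data point of class 1, is within total variation $6t$ of a labeled Poisson process of rate $s$. In that process, the $k$th point lies in $(t/2,t)$ with probability at least $c_*$. Given the positions, the labels are independent, with probabilities in $[1/4,3/4]$.

A sum of $k$ such signs has variance at least $3k/4$ and fourth central moment $O(k^2)$. By the Paley–Zygmund inequality, it differs from any prescribed number by at least $c\sqrt k$ with probability at least $c$. For small $t_0$, this gives $\operatorname{Var}Z^1\gtrsim1/k$. Different bags are conditionally i.i.d. given the data, so their covariances are nonnegative. Thus $\operatorname{Var}\widehat Z\gtrsim1/(kB)$.

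Next let $U_1$ be the coordinate of the first point of class 1, and let $h(u)=\mathbb E[\widehat Z\mid U_1=u]$. Moving this point closer never decreases $Z^1$. Moving it from $u'\ge t$ to $u\le t/2$ increases $Z^1$ by $2/k$ whenever the point is accepted and the $k$th other accepted point lies in $(t/2,t)$ and has label 2. Therefore
$$h(u)-h(u')\ge\frac{2a_1}k\Big(\frac{c_*}4-6t\Big)\gtrsim\frac1{tN}.$$
Since $\mathrm P(U_1\le t/2)\ge t/4$ and $\mathrm P(U_1\ge t)\ge1/2$, we obtain $\operatorname{Var}h(U_1)\gtrsim1/(tN^2)$. The centered projections of $\widehat Z$ onto the $N$ points of class 1 are orthogonal, so $\operatorname{Var}\widehat Z\gtrsim1/(tN)$.

Thus $W=\widehat Z-\mathbb E\widehat Z$ has $\mathbb EW^2\gtrsim\sigma^2$. Proposition 1 gives $\mathbb EW^4\lesssim\sigma^4$. By Hölder's inequality, $\mathbb EW_-=\frac12\mathbb E|W|\gtrsim\sigma$. The Paley–Zygmund inequality for $W_-$ then gives $\mathrm P(W\le-c\sigma)\ge c$ with an absolute $c$. Finally, $\mathbb E\widehat Z\le(c_0+6\sqrt{t_0})\sigma<c\sigma$ if $c_0$ and $t_0$ are small. ∎

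### 6.2 Proofs Related to Section 5.2

**Proof of Proposition 3.** Under the second hypothesis, (3) gives $|T_{1,s}g|\le Ls^{-\theta}\,\mathbb EV_1^{1+\theta}$.

Under the first, we may assume $k\ge2$. Let $W/k$ have the $\mathrm{Beta}(1,k-1)$ law, independently of $V_k$. Then $WV_k$ has the law of $V_1$, and (3) gives
$$T_{1,s}g=\mathbb E\big[W\,T_{k,\,ks/W}\,g\big].$$
Its modulus is at most $Ls^{-\theta}\,\mathbb EW^{1+\theta}$. By Jensen's inequality, $\mathbb EW^{1+\theta}\le\mathbb EV_1^{1+\theta}=\Gamma(2+\theta)$. ∎

**Proof of Proposition 4.**

*The logarithmic bound.* The function $h(v)=v^{-1}\mathbf 1\{v\ge1/e\}$ has bounded variation on $[0,1]$. By Jackson's theorem in $L^1$ [8, Chapter 7], for each $D\ge1$ there is a polynomial $\sum_{j\le D}c_jv^j$ within $C/D$ of $h$ in $L^1[0,1]$. Its $L^1$ norm is bounded, so expanding it in shifted Legendre polynomials gives $\sum_j|c_j|\le C^D$. Moreover,
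$$\frac{S_g(u)}u=\int_0^1g\big(u\log\tfrac1v\big)h(v)\,dv,\qquad\int_0^1g\big(u\log\tfrac1v\big)v^j\,dv=\frac{T_{1,(j+1)/u}\,g}{j+1}.$$
Hence $|S_g(u)|/u\le C/D+LC^Du^\theta$. Taking $D=\lceil c\log(e/u)\rceil$ with $c$ small gives $|S_g(u)|\lesssim u/\log(e/u)$ for $u\le1$.

In (3), use this estimate when $V_k\le t^{-1/2}$, and use $|S_g(u)|\le u$ otherwise. We get
$$|T_{k,s}g|\lesssim\frac1{\log(e/t)}+\sqrt t\,\mathbb EV_k^2\lesssim\frac1{1+\omega}.$$

*The exponential bound.* If $\omega<1$ or $k>\omega^2$, then $\Lambda(k,\omega)\le1/2$ and the bound is trivial. Assume that $\omega\ge1$ and $k\le\omega^2$.

The function
$$F(z)=z\int_0^\infty g(u)e^{-zu}\,du$$
is holomorphic for $\operatorname{Re}z>0$. It satisfies $|F(z)|\le1/\cos(\arg z)$ there, and $|F(z)|\le Lz^{-\theta}$ on the positive axis. Let $\phi_0=\arctan\omega$. On the strip $0\le y\le\phi_0$, the function
$$(v,y)\mapsto\log|F(e^{v+iy})|+\theta v(1-y/\phi_0)$$
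is subharmonic and grows at most linearly. On the two boundary lines it is at most $\log L$ and $\log(2\omega)$, respectively. The Phragmén–Lindelöf principle and conjugation symmetry give
$$|F(z)|\lesssim\omega\,|z|^{-\theta(1-|\arg z|/\phi_0)},\qquad|\arg z|\le\phi_0. \tag{4}$$

Summing (3) over $k$ gives the generating function
$$\sum_{l\ge1}l\,(T_{l,s}g)\,\xi^{l-1}=\frac{F(s(1-\xi))}{(1-\xi)^2},\qquad|\xi|<1 .$$
Put $\phi=\arctan(k/\omega)\le\phi_0$ and $r=\sin\phi$. On the circle $|\xi|=r$,
$$|\arg(1-\xi)|\le\phi,\qquad|1-\xi|\ge\tfrac12\cos^2\phi\ge\frac1{4\omega^2}.$$
Since $s\ge1/t\ge1$, Cauchy's estimate and (4) give
$$|T_{k,s}g|\lesssim\omega^{5+2\theta}\,r^{-k}\,t^{\theta(1-\phi/\phi_0)}.$$
Now $t^\theta=e^{-\pi\omega/2}$, $\phi_0\le\pi/2$, and $\phi_0-\phi=\arctan(\omega/k)-\arctan(1/\omega)$. Therefore
$$t^{\theta(1-\phi/\phi_0)}\le e^{-\omega(\phi_0-\phi)}\le e^{1-\omega\arctan(\omega/k)} .$$
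Since $r^{-k}=(1+\omega^2/k^2)^{k/2}$, the claim follows from (1). ∎

### 6.3 Proofs Related to Section 5.3

**Proof of Proposition 5.** Note that $1\le\omega_j\lesssim j$. Put $z=\theta+i\omega_j$ and
$$G_j(u)=\frac c{\omega_j}\,\frac d{du}\Big[u\,(u/\tau_j)^ze^{-u/\tau_j}\Big].$$
With $v=u/\tau_j$, the derivative is $(1+z-v)v^ze^{-v}$. So $|G_j|\le1/4$ for a small $c=c(\theta)$. Evaluating the gamma integral in (3) gives
$$T_{k,s}G_j=\frac c{\omega_j}\,\frac{\Gamma(k+1+z)}{k!}\,\frac{y^{k+1}}{(1+y)^{k+1+z}},\qquad y=s\tau_j. \tag{5}$$

For $k=1$, Stirling's formula yields
$$|T_{1,s}G_j|\lesssim\omega_j^{\theta+1/2}e^{-\pi\omega_j/2}(s\tau_j)^{-\theta}=\omega_j^{\theta+1/2}(j+1)^{-\pi(\theta+2)/2}s^{-\theta}\lesssim s^{-\theta}.$$

If $t\le\tau_j<2t$, then $k\le y<2k$. The last factor in (5) then has modulus at least $(3k)^{-\theta}/4$. Log-convexity gives $\Gamma(k+1+\theta)\ge k!\,k^\theta$. By the product formula for $\Gamma$ and the last expression in (1),
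$$\frac{|\Gamma(k+1+z)|}{\Gamma(k+1+\theta)}=\prod_{l\ge1}\Big(1+\frac{\omega_j^2}{(k+l+\theta)^2}\Big)^{-1/2}\ge e^{-\Lambda(k,\omega_j)}.$$
Substituting these bounds into (5) completes the proof. ∎

**Proof of Proposition 6.** Let $\pm$ mean $+$ for $m=1$ and $-$ for $m=2$. Put
$$\ell_m=\frac12-\sum_iw_i\frac{1\pm\delta_i}2,\qquad H_{i,m}(v)=\int_0^v\frac{1\pm(\delta_i+F_i(u))}2\,du .$$
Then $\ell_m\in[3/8,1/2]$ and $H_{i,m}'\in[1/4,3/4]$. Hence $f_{i,m}:=\frac12-\frac18(H_{i,m}^{-1})'$ takes values in $[0,1/3]$.

Work in $L^2[0,\frac12]\oplus L^2[0,\frac12]\oplus\ell^2(\{1,2\}\sqcup I)$, which is isometric to $\ell^2$. Denote the unit vectors of the last summand by $e_1,e_2$ and $e_i$, $i\in I$. Define two curves and the atoms by
$$v_1(y)=(\mathbf 1_{[0,y]},0,e_1),\qquad v_2(y)=(0,\mathbf 1_{[0,y]},e_2),\qquad x_i=(f_{i,1},f_{i,2},2e_i).$$
Let $\mathrm P^w$ give mass $w_i(1\pm\delta_i)/2$ to $(x_i,m)$. Add the image of Lebesgue measure on $[0,\ell_m]$ under $y\mapsto(v_m(y),m)$. Each label then has mass $1/2$.

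Squared distances within a curve are at most $1/2$. Those from a curve to the rest of the support are at least $2$. This proves (b).

Squared distances between atoms are at least $8$, whereas
$$\|x_i-v_m(y)\|^2=5+\|f_{i,1}\|^2+\|f_{i,2}\|^2+\tfrac14H_{i,m}^{-1}(y)\le6 .$$
So a growing ball around $x_i$ first contains only $x_i$. It then takes in the parameter intervals $[0,H_{i,m}(v)]$ of the two curves, whose total mass is $v$. Since $H_{i,m}(1/2)\le3/8\le\ell_m$, this proves (a).

Under the hypothesis of (c), the profile on $u>w_i$ is nonpositive until the second curve is exhausted, and nonnegative afterwards. Its total integral is zero, which proves (c). ∎

### 6.4 Proofs Related to Section 4.1

**Proof of Theorem 1.** Let $\xi=\max_m|\widehat\eta_m(x)-\eta_m(x)|$ and $\epsilon=b+\sigma$. Apply Proposition 4 to $g_{x,m}-\eta_m(x)$, or use Assumption 1 directly when $k=1$. With Proposition 1, this gives $\|\xi\|_{L^{\beta+2}}\lesssim\epsilon$ for almost every $x$.

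The loss at $x$ is at most $2\xi\,\mathbf 1\{2\xi\ge\Delta(x)\}$. Its expectation is therefore at most
$$C\epsilon\min\{1,(\epsilon/\Delta(x))^{\beta+1}\}.$$
Integrate over $\{\Delta\le\epsilon\}$ and over the shells $\{2^j\epsilon<\Delta\le2^{j+1}\epsilon\}$. The margin condition bounds the result by $C\epsilon^{1+\beta}\sum_{j\ge0}2^{-j}$. ∎

**Proof of Theorem 2.**

*Construction.* Fix a probability vector $(\pi_j)_{j\ge1}$. For each $j$ with $\pi_j>0$, each $\zeta\in\{\pm1,\pm i\}$ and each $l\ge2$, create a group of atoms with
$$\delta=2^{-l},\qquad F=\operatorname{Re}(\zeta G_j),\qquad\text{total mass }\ \frac{1-2^{-\beta}}{64}\,\pi_j\,2^{-l\beta}.$$
Split this mass among finitely many atoms, each of mass at most $\tau_j^{1+3\theta}$. Add one special atom with $\delta=1/8$, $F=-1/4$ and mass $w_0\le8^{-\beta}/16$. The constant $w_0$ will depend only on $\theta$ and $\beta$. The total mass is at most $1/8$, so Proposition 6 applies.

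For $\tau<1$, the points with $|\psi|\le\tau$ have mass at most $\tau^\beta/8$. So the margin condition holds. At a nonspecial atom of mass $w$,
$$|T_{1,s}g_x-\delta|\le e^{-sw}|T_{1,s}G_j|+2e^{-s/2}\lesssim s^{-\theta}.$$
At almost every other point, the profile equals $\psi(x)$ on $[0,w_0]$, so the bias is at most $2e^{-sw_0}\lesssim s^{-\theta}$. Since $q_{s,1}+q_{s,2}=1-e^{-s}$, Assumption 1(i) follows. Its constant does not depend on $(\pi_j)$.

*Small neighborhoods.* Let $t\le t_1$, where $t_1=t_1(\theta)\le t_0$ is small. Choose $j$ with $t\le\tau_j<2t$. By Proposition 5, some $\zeta$ satisfies
$$T_{k,s}\operatorname{Re}(\zeta G_j)\le-2b',\qquad b':=c\,\omega_j^{-1}e^{-\Lambda(k,\omega_j)}\gtrsim t^{2\theta}.$$
Consider an atom $x$ of the group $(j,\zeta,l)$. The shift by $w$ in its profile changes (3) by at most $w/t\lesssim t^{3\theta}$, because the kernel is nonincreasing and bounded by $1/t$. The kernel's mass on $u>1/2$ is at most $\mathbb E[V_k\mathbf 1\{V_k>1/(2t)\}]\lesssim t^{3\theta}$. For small $t_1$, it follows that
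$$T_{k,s}g_x\le2^{-l}-b'.$$
Take the largest $2^{-l}\le\min\{1/4,\ b'+c_0\sigma\}$. Since $b'$ and $\sigma$ are bounded, $2^{-l}\gtrsim b'+\sigma$. By Proposition 2, every atom of this group is misclassified with probability at least $c_0$. Hence
$$\mathbb E\,\mathfrak R(\widehat f)\gtrsim\pi_j\,(b'+\sigma)^{1+\beta}. \tag{6}$$

*Large neighborhoods.* Let $t_1<t\le1/2$. At the special atom, parts (a) and (c) of Proposition 6 give
$$S_{g_x}(u)\le\frac{w_0}4-\frac u8\,\mathbf 1\{u\le1/2\}\qquad\text{for all }u\ge0 .$$
By (3), $T_{k,s}g_x\le w_0/(4t_1)-c_*/16$. Choose $w_0$ so that this is at most $-c_*/32$. For large $N$, Proposition 1 gives $\mathbb E\widehat Z\le-c_*/64$. Since $|\widehat Z|\le1$, we have $\mathrm P(\widehat Z<0)\ge c_*/64$. The expected regret is then at least a positive constant, which suffices for all the claims.

*Conclusion.* It remains to use (6). Let $\mathrm P^*$ correspond to $\pi_j=1/(j(j+1))$. For the chosen $j$, we have $j\lesssim\log N$ and $\omega_j\le\omega+(\theta+2)\log(j+1)$. Since $\Lambda$ is Lipschitz in $\omega$,
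$$b'\ge(\log N)^{-C}e^{-\Lambda(k,\omega)} .$$
This proves (i).

Suppose now that $B=1$. If $k\le\omega_j^2$, then $\sigma\ge1/\omega_j$. Otherwise $\Lambda(k,\omega_j)\le1/2$ and $b'\gtrsim1/\omega_j$. In both cases $b'+\sigma\gtrsim1/\log N$. Applying (6) to $\mathrm P^*$, and to the distribution with $\pi_j=1$, proves (ii). ∎

**Proof of Corollary 1.** Write $t=N^{-\lambda}$, so that $0<\lambda\le1+o(1)$. By homogeneity and continuity, uniformly in $\lambda$,
$$e^{-\Lambda(k,\omega)}=N^{-\Lambda(\kappa,\,2\theta\lambda/\pi)+o(1)},\qquad\inf_B\sigma=N^{-(1-\lambda)/2}.$$
For $\kappa=\infty$, Theorem 2(i) gives the claim. For finite $\kappa$, every fixed $\lambda\in(0,1)$ is eventually admissible. Theorems 1 and 2 then give the exponent $1+\beta$ times
$$\max_{0\le\lambda\le1}\min\Big\{\Lambda\Big(\kappa,\frac{2\theta\lambda}\pi\Big),\ \frac{1-\lambda}2\Big\}.$$
The first term increases from zero and the second decreases to zero. They cross at $\lambda=1-2\gamma(\kappa)$. Strict monotonicity of $\gamma$ follows from that of $\Lambda$ in $\kappa$. ∎

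### 6.5 Proofs Related to Section 4.2

We use Erdélyi's lemma [9, Section 2.8] in the following form. Let $A$ be smooth on $(0,\infty)$, with $A$ and all its derivatives integrable at infinity. Suppose that $A(w)=w^pa(w)$ near zero, where $p\ge0$, $a$ is smooth and $a(0)\ne0$. Then
$$\Big|\int_0^\infty A(w)e^{i\lambda w}\,dw\Big|\sim\Gamma(p+1)\,|a(0)|\,\lambda^{-p-1}\qquad(\lambda\to\infty).$$

**Proof of Theorem 3.**

*Construction.* Let $Q=[-\frac12,\frac12]^d$, and write $x=(x_1,x')$. Let $v_d$ be the volume of the unit ball. Put
$$\nu=\frac\varepsilon{d+3},\qquad\varphi(r)=r^{1+\nu}\exp(ir^{-\nu}).$$
The function $\varphi$, with $\varphi(0)=0$, is Lipschitz on $[0,1]$. Choose a smooth odd function $\chi:\mathbb R^{d-1}\to\mathbb C$, supported in $\{|x'|\le1/4\}$, that equals $1$ on one ball and $i$ on another. It then takes each value $\zeta\in\{\pm1,\pm i\}$ on some ball $D_\zeta$. Define
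$$p(x)=c_1\Big[e^{-1/|x_1|}(c_2-|x|^2)+\operatorname{Re}\big(\chi(x')\varphi(|x_1|)\big)\Big],\qquad\psi(x)=\frac{x_1+p(x)}2 .$$
Choose $c_2$ so that the first term in brackets has integral zero over $Q$. Choose $c_1>0$ so that $p$ is $\frac12$-Lipschitz.

Then $\psi$ has integral zero and the sign of $x_1$, and $|x_1|/4\le|\psi|\le3|x_1|/4$. The class densities $1\pm\psi$ give uniform $\mu$, Lipschitz $\eta$ and $\beta=1$. Note also that $\mu(B(x,r))\gtrsim r^d$ for $x\in Q$ and $r\le\sqrt d$.

*Proof of (i).* Call a quantity *negligible* if it is $O(s^{-J})$ for every $J$, uniformly in $x$. We have
$$T_{1,s}g_x=\int K(v)\psi(x+v)\,dv,\qquad K(v)=s\,e^{-s\mu(B(x,|v|))}\,\mathbf 1\{x+v\in Q\}.$$
The region $|v|>1/8$ contributes negligibly. Suppose that $|x_1|\le3/8$. On $|v|\le1/8$, the kernel is independent of $x_1$, is even in $v_1$, and has mass one up to a negligible error. Since $p$ is $\frac12$-Lipschitz, up to a negligible error,
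$$|2T_{1,s}g_x-x_1|\le\frac{|x_1|}2+\Big|\int_{|v|\le1/8}K(v)\,p(v_1,x'+v')\,dv\Big| .$$

We claim that the last integral is negligible. For the term containing $e^{-1/|v_1|}$, this follows by splitting at $|v|=s^{-1/(2d)}$.

The oscillating term vanishes unless $|x'|\le3/8$. In that case $K(v)=se^{-sv_d|v|^d}$, and we may extend the integral to $\mathbb R^d$ at negligible cost. Put $h=(sv_d)^{-1/d}$. In polar coordinates, the contribution of a direction $\Theta$ with $\Theta_1\neq0$ is a bounded multiple of
$$\int_0^\infty r^{d+\nu}e^{-r^d}\chi(x'+hr\Theta')\,e^{i\lambda r^{-\nu}}\,dr,\qquad\lambda=(h|\Theta_1|)^{-\nu}\ge h^{-\nu}.$$
An integration by parts gains a factor $1/(\nu\lambda)$ and replaces the amplitude $A$ by $(r^{1+\nu}A)'$. Every amplitude obtained in this way vanishes at zero and decays exponentially, uniformly in $x'$, $\Theta$ and $h\le1$. Repeating the step proves the claim.

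If $|x_1|>3/8$, then $\operatorname{sign}(x_1)\psi\ge1/16$ on $B(x,1/8)\cap Q$. So for every $x$ and $J$,
$$\operatorname{sign}(x_1)\,T_{1,s}g_x\ge|x_1|/8-O(s^{-J}).$$
With $s=N^\varepsilon$, the last term is $O(\sigma)$ for large $J$. By Proposition 1 with $p=3$, the error probability at $x$ is at most $C\min\{1,(\sigma/|x_1|)^3\}$. Integrating against $|\psi|\le|x_1|$ gives $\mathbb E\,\mathfrak R(\widehat f)\lesssim\sigma^2\lesssim N^{-1+\varepsilon}$.

*Proof of (ii) for small neighborhoods.* Let $t\le t_1$, where $t_1\le t_0$ is a small constant, and put $h=(t/v_d)^{1/d}$. The average of $\varphi(|v_1|)$ over the ball $|v|\le h$ is a constant multiple of
$$\int_0^1(1-y^2)^{(d-1)/2}\varphi(hy)\,dy .$$
Substitute $y=(1+w)^{-1/\nu}$ and apply Erdélyi's lemma with $\lambda=h^{-\nu}$ and exponent $(d-1)/2$. The modulus of the average is of order
$$h^{1+\nu}\,h^{\nu(d+1)/2}=h^{1+\varepsilon/2}.$$

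Choose $\zeta$ so that $\zeta$ times this average has real part at most $-ch^{1+\varepsilon/2}$. Let $x'$ lie in the ball concentric with $D_\zeta$ of half its radius, and let $0<x_1\le1/4$. Then $B(x,h)\subset Q$, and $\chi=\zeta$ on this ball. Compare it with the ball centered at $(0,x')$. There the linear term averages to zero, and the first term of $p$ is $O(e^{-1/h})$. We get
$$S_{g_x}(t)/t\le x_1-b',\qquad b':=c\,h^{1+\varepsilon/2}.$$
Also $|g_x(u)|\lesssim x_1+u^{1/d}$. So (3) gives
$$|T_{k,s}g_x-S_{g_x}(t)/t|\lesssim\mathbb E\big[|V_k-1|\,(x_1+h(1+V_k))\big]\lesssim\frac{x_1+h}{\sqrt k},$$
and hence
$$T_{k,s}g_x\le Cx_1-b'+Ch/\sqrt k .$$

If $B=1$, the last term is at most $Ch\sigma\le c_0\sigma/2$ for small $t_1$. If $k\ge N^\varepsilon$, it is at most $b'/2$ for large $N$, because $h\gtrsim N^{-1/d}$ and $d\ge2$. In either case, Proposition 2 applies whenever $0<x_1\le c(b'+\sigma)$. Since $\psi\ge x_1/4$ there,
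$$\mathbb E\,\mathfrak R(\widehat f)\gtrsim(b'+\sigma)^2\gtrsim t^{(2+\varepsilon)/d}+\frac1{tN}\gtrsim N^{-\frac{2+\varepsilon}{2+\varepsilon+d}}\ge N^{-\frac2{2+d}-\varepsilon}.$$

*Proof of (ii) for large neighborhoods.* Let $t_1<t\le1/2$. On balls centered at the origin, the linear and oscillating terms of $\psi$ integrate to zero by symmetry. As the radius grows, the integral of the remaining term first increases strictly and then decreases strictly to zero. Thus $S_{g_0}$ is nonnegative everywhere and positive on $(0,1)$. By (3),
$$T_{k,s}g_0\ge c_*\min_{[t_1/2,\,1/2]}S_{g_0}>0 .$$

Balls of equal mass centered at $x$ and at $0$ have radii differing by at most $|x|$. Hence $\sup_u|S_{g_x}(u)-S_{g_0}(u)|\lesssim|x|$. By (3) and Proposition 1, $\mathbb E\widehat Z\ge c$ on a fixed neighborhood of the origin for all large $N$. On the half of this neighborhood where $x_1<0$, the classifier errs with probability at least $c$. The expected regret is therefore bounded below by a constant. ∎

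## 7 Conclusion

Neighbors and bags are interchangeable for the variance of under-bagging $k$-NN, but not for its bias. When only the bias of one neighbor is controlled, the polynomial exponent survives precisely for $k=o(\log N)$. It decreases along the explicit curve $\gamma(\kappa)$ for $k\sim\kappa\log N$, and it vanishes beyond that range. The small values of $k$ proposed in [13] for speed therefore also have a statistical justification. We leave open whether, under Assumption 1, the gap between polynomial and logarithmic rates can occur in a fixed Euclidean dimension.
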